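# A Tight $\sqrt{\log n}/\log\log n$ Worst-Case Overhead for Pooling Gradients in Non-Convex SGD with Worker-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive batch methods such as ABS-SGD aim to turn all the computation of a heterogeneous cluster into progress without predicting worker performance. We determine how closely this can be done, in the worst case, for smooth non-convex objectives and $n$ workers with arbitrary speeds and message delays. We measure usable computation by the *batch depth*, the number of batches of size $\sigma^2/\varepsilon^2$ that can be gathered one after another.

Let $K=L\Delta/\varepsilon^2\gtrsim\sqrt{\log n}$. Finding an $\varepsilon$-stationary point always needs depth $\Omega(K)$. We give a prediction-free algorithm for which depth $O(K\sqrt{\log n}/\log\log n)$ always suffices. This factor is optimal when workers may have different noise distributions: for $\log_2^2n\le\sigma^2/\varepsilon^2\le\sqrt n$, there is a static cluster on which every randomized algorithm needs it, even with full knowledge of the cluster. With a common noise distribution, a factor $\Omega(\log\log n/\log\log\log n)$ is still needed on some executions.

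All results assume independent unbiased gradients of bounded variance, timing independent of the samples and coins, and no limit on dimension or message size.

## 1 Introduction

Workers in a shared cluster run at different and changing speeds. Zhou, Chen and Wu [1] proposed ABS-SGD for this setting. Its workers keep computing during synchronization, and the batch consists of whatever they have finished. Their goal is a speedup that is linear in the cluster's computational resources and needs no performance prediction.

We ask whether any algorithm can meet this goal when communication is heterogeneous too. SGD reaches an $\varepsilon$-stationary point in about $L\Delta/\varepsilon^2$ steps with batches of about $\sigma^2/\varepsilon^2$ gradients. The natural measure of resources is therefore the number of such batches that can be gathered in succession, which we call the batch depth. A linear speedup would give one step of progress for each unit of depth.

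The difficulty is that the gradients of one batch may come from workers who have not heard from each other, and who therefore hold different models. On a non-convex objective a small difference between two models can double at every step. Their gradients then cannot be pooled.

There are two remedies. Workers can elect one model, which is slow when there are many candidates. They can also use batches so large that their models stay together for a while, which is slow when such batches take long to gather. We show that a balance of the two is optimal in the worst case. Put
$$\rho_n=\frac{\sqrt{\log_2n}}{\log_2\log_2n}.$$

Our contributions are as follows. They hold under Assumptions 1–4, for $L\Delta/\varepsilon^2\gtrsim\sqrt{\log n}$, with unrestricted dimension and message size. The last two also assume $\log_2^2n\le\sigma^2/\varepsilon^2\le\sqrt n$.

- We give a prediction-free algorithm that spends $O(\rho_n)$ units of depth per step on every execution. No algorithm can spend less than a constant.
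- We prove that $\Omega(\rho_n)$ units per step are necessary on one static cluster with worker-dependent noise. The same cluster has no overhead if the workers share a noise distribution. So differences between workers that leave the mean and the variance bound unchanged can slow training by an unbounded factor.
- We prove that on other executions the overhead is unbounded even with a common noise distribution.

## 2 Related work

Fixing the computation time instead of the batch size appears in Anytime Minibatch [2] and in ABS-SGD [1]. When communication is free, Rennala SGD is optimal for fixed speeds [3] and for arbitrary speeds [4]. The batch depth extends the recursion of [4] to executions with message delays. Like ours, the lower bound of [4] allows each worker its own stochastic gradient mapping.

The closest work is by Tyurin and Richtárik [5], who treat static networks. Their Fragile SGD needs a well-chosen pivot worker. For symmetric delays it is within a factor $\log n$ of their lower bound for zero-respecting methods, and for asymmetric delays the gap can be larger. Our model is the oracle graph of Woodworth et al. [6], whose general lower bounds use only the size and the longest path of the graph. For convex objectives, nearly tight bounds are known for intermittent communication [7] and gossip networks [8].

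Non-convex lower bounds in this area build on the randomly rotated chains of Carmon et al. [9] and Arjevani et al. [10], and so do ours. Those chains hide a single path, so all gradients taken at the same position can be pooled. Our chains force different workers onto nearly orthogonal paths. Tracking the overlap of two runs on tensor objectives is an idea from spin glass optimization [11]. The drift between inexact runs is studied in [12].

Our algorithm borrows two devices from distributed computing: thinning candidates by biased coins [13], and following the candidate with the most lottery wins [14].

## 3 Preliminary

### 3.1 Problem definition

We seek $\hat x\in\mathbb R^d$ with $\|\nabla f(\hat x)\|\le\varepsilon$, using at most $n$ workers, where $n\ge16$.

An *execution* is a finite partially ordered set of computations. Each computation queries one stochastic gradient. We write $w\prec v$ if the result of $w$ is available when $v$ starts. The computations of one worker are totally ordered. A final element $o$ follows all computations and outputs $\hat x$.

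An algorithm chooses the query at $v$ from the records of the predecessors of $v$ and from its own randomness. It is *prediction-free* if it knows nothing about the execution beyond these records and the bound $n$.

For an integer $B\ge1$, define the *level* recursively by
$$\ell_B(v)=\max\{k\ge1:\ \text{at least }B\text{ computations }w\prec v\text{ have }\ell_B(w)\ge k-1\},$$
with $\ell_B(v)=0$ if $v$ has fewer than $B$ predecessors. The *batch depth* is $H_B=\ell_B(o)$.

### 3.2 Notations

- $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrix variables.
- $K_\varepsilon=\lceil L\Delta/\varepsilon^2\rceil$ and $B_\varepsilon=\lceil\sigma^2/\varepsilon^2\rceil$.
- $r=\max\{10,\lceil\sqrt{\log_2n}\,\rceil\}$.
- $c$ and $C$ are positive universal constants that may change between uses.

## 4 Assumptions

**Assumption 1** (Smoothness) $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

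**Assumption 2** (Unbiased Gradient) Worker $i$ returns $g_i(x;\xi)$ with $E[g_i(x;\xi)]=\nabla f(x)$.

**Assumption 3** (Bounded Variance) $E\|g_i(x;\xi)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 4** (Independence) Different computations use independent samples. The execution is fixed independently of the samples and of the algorithm's coins.

The noise is *common* if the distribution of $g_i(x;\xi)$ does not depend on $i$. We assume this only where we say so.

## 5 Algorithm

The algorithm has a batch parameter $B$. Set $m=2^{6r}B$ and $S=2^{8r+2}B$. The *stage* of $v$ is $\ell_S(v)$, and its *epoch* is $\lfloor\ell_S(v)/(3r)\rfloor$. Ties are broken by a fixed order on the names of computations.

A *trajectory* is a list of points together with an end point. Its length is the length of the list. The empty trajectory has end point $0$.

> **Algorithm 1**
>
> **Input:** $n$, $L$, $B$. At each computation $v$:
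> 1. Compute the stage and epoch of $v$. If no predecessor is in this epoch, publish a root.
> 2. Toss a fair coin, and accordingly run the ticket mechanism or the root mechanism.
> 3. Record all choices, the query and the gradient.
>
> **Output:** a uniformly random list entry of the longest trajectory that $o$ can form by either mechanism, or $0$ if its list is empty.

The two mechanisms keep separate trajectories.

**Ticket mechanism.** This mechanism elects a model within a stage. A *ticket* is a trajectory labelled with the name and stage of its issuer. To *serve* a ticket is to query its end point $x$.

A ticket is *full* at $v$ if at least $B$ predecessors of $v$ served it. Then $v$ can extend it by appending $x$ to the list and taking $x-\bar g/L$ as the new end point, where $\bar g$ is the mean of $B$ of those gradients.

Let $\operatorname{len}(v)$ be the greatest length among the empty trajectory, the tickets issued by predecessors of $v$, and these extensions. A ticket issued by a predecessor is *current* at $v$ if it has length $\operatorname{len}(v)$ and the same stage as $v$.

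A computation running this mechanism declares itself *lucky* with probability $1/B$. The *score* of a ticket at $v$ is the number of lucky predecessors of $v$ that served it. The rule at $v$ is:

- If there is a current ticket, serve one of highest score.
- If there is none and $v$ is lucky, issue a ticket of length $\operatorname{len}(v)$ and serve it.
- Otherwise do nothing.

**Root mechanism.** This mechanism follows exact gradient descent closely enough to need only one election per epoch. A *root* $a$ consists of the longest root trajectory its publisher can form, together with independent coins $c(a,j)\sim\mathrm{Bernoulli}(2^{-r})$ for $0\le j<3r$.

Root $a$ has *reached rank* $0$ at $v$ if its publisher is $v$ or precedes $v$. In that case $z_v(a,0)$ is its end point. Having reached rank $j<3r$ at $v$, it also reaches rank $j+1$ at $v$ in two cases:

- *Free step:* $c(a,j)=1$. Then $z_v(a,j+1)=z_v(a,j)$.
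- *Paid step:* $c(a,j)=0$ and at least $m$ predecessors of $v$ served $(a,j)$. Then $z_v(a,j+1)$ is the mean of $z_w(a,j)-g_w/L$ over $m$ such predecessors $w$.

Computation $v$ selects a root $a$ of its own epoch that has reached the highest rank $j$. If $j<3r$, it *serves* $(a,j)$ by querying $z_v(a,j)$.

A root that has reached rank $3r$ can be *completed*. One served point is appended for each paid step, and $z_v(a,3r)$ becomes the end point. The root trajectories that $v$ can form are the empty one, the roots published by its predecessors, and their completions.

## 6 Theoretical analysis

**Theorem 1** Let Assumptions 1–4 hold, and let $K\ge\sqrt{\log_2n}$ and $B\ge1$ be integers. If $H_B\ge C\rho_nK$, then with probability at least $0.9$ over the coins tossed at the computations, Algorithm 1 satisfies
$$E\big[\|\nabla f(\hat x)\|^2\mid\text{coins}\big]\le\frac{8L\Delta}{K}+\frac{38\sigma^2}{B}.\tag{1}$$

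**Corollary 2** Let Assumptions 1–4 hold and $K_\varepsilon\ge\sqrt{\log_2n}$. If $H_{B_\varepsilon}\ge C\rho_nK_\varepsilon$, then Algorithm 1 with $B=380B_\varepsilon$ returns an $\varepsilon$-stationary point with probability at least $2/3$.

**Proof** See Appendix A.1.

We say that an execution is *too short* if the following holds. For every randomized algorithm, even one that knows the execution in advance, some instance satisfying Assumptions 1–4, in some finite dimension, has $\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\le0.1$.

The first lower bound justifies batch depth as the baseline.

**Theorem 3** If $K_\varepsilon\ge C$, every execution with $H_{B_\varepsilon}\le cK_\varepsilon$ is too short, even for instances with common noise.

The other lower bounds assume
$$n\ge C,\qquad K_\varepsilon\ge C\sqrt{\log_2n},\qquad\log_2^2n\le\sigma^2/\varepsilon^2\le\sqrt n.\tag{2}$$

**Theorem 4** Under (2), and with worker-dependent noise allowed, some execution with at most $n$ workers and $H_{B_\varepsilon}\ge c\rho_nK_\varepsilon$ is too short.

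**Theorem 5** Under (2), some execution with at most $n$ workers and
$$H_{B_\varepsilon}\ge cK_\varepsilon\frac{\log\log n}{\log\log\log n}$$
is too short, even for instances with common noise.

**Proof** See Appendices A.2–A.5.

By Corollary 2 and Theorem 4, the depth that guarantees success on every execution is $\Theta(\rho_nK_\varepsilon)$ in the range (2). This order is the same with and without prediction.

## 7 A static heterogeneous cluster

Theorem 4 uses the following cluster. Let
$$\Gamma=\lceil\log_2^2n\rceil,\qquad T=\lfloor\tfrac13\log_\Gamma n\rfloor,\qquad b=\lceil B_\varepsilon/\Gamma\rceil.$$
Place a *team* of $b$ workers at each vertex of a complete $\Gamma$-ary tree, with leaves at height $0$ and top at height $T$. This uses at most $2b\Gamma^T\le n$ workers. Each worker computes one gradient per second, starting at time $0$. A result reaches its own team and all ancestor teams immediately, and every other team after $T$ seconds.

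Suppose all computations starting at time $t_0$ or later have level at least $\ell$. Since $\Gamma b\ge B_\varepsilon$, a team at height $h$ has level at least $\ell+h$ at time $t_0+h$. Everyone therefore has level at least $\ell+T$ from time $t_0+2T+1$. Levels also grow by at most one per second. After $t$ seconds,
$$T\Big\lfloor\frac{t-1}{2T+1}\Big\rfloor\le H_{B_\varepsilon}\le t.\tag{3}$$

**Corollary 6** Under Assumptions 1–4 and (2), the dimension-free minimax time on this cluster, for success probability $2/3$, is $\Theta(\rho_nK_\varepsilon)$. With common noise it is $\Theta(K_\varepsilon)$.

**Proof** See Appendix A.6.

Table 1: Time on this cluster, divided by $K_\varepsilon$, up to constants.

| | Lower bound | Upper bound |
|---|---|---|
| Formulas (7) and (11) of [5] | $1/\log n$ | $\log n/\log\log n$ |
| Corollary 6, worker-dependent noise | $\sqrt{\log n}/\log\log n$ | $\sqrt{\log n}/\log\log n$ |
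| Corollary 6, common noise | $1$ | $1$ |

## 8 Conclusions and Future Work

For smooth non-convex objectives, counting the batches that a cluster can gather does not determine its progress up to constants. With worker-dependent noise and parameters in the range (2), the worst-case overhead is $\Theta(\sqrt{\log n}/\log\log n)$, and a prediction-free algorithm attains it.

These are oracle complexity results. Algorithm 1 forwards whole histories and has large constants, and the hard instances have very large dimension. It remains open whether small messages suffice. The exact overhead under common noise is also open: it lies between the bounds of Theorem 5 and Corollary 2.

## References

[1] X. Zhou, L. Chen, H. Wu. ABS-SGD: A delayed synchronous stochastic gradient descent algorithm with adaptive batch size for heterogeneous GPU clusters. arXiv:2308.15164, 2023.

[2] N. Ferdinand, H. Al-Lawati, S. Draper, M. Nokleby. Anytime Minibatch: Exploiting stragglers in online distributed optimization. ICLR, 2019.

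[3] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[4] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. ICLR, 2025.

[5] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

[6] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[7] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[8] N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

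[10] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[11] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. FOCS, 2022.

[12] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. Shamir. Reproducibility in optimization: Theoretical framework and limits. NeurIPS, 2022.

[13] D. Alistarh, J. Aspnes. Sub-logarithmic test-and-set against a weak adversary. DISC, 2011.

[14] S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.

[15] S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. IEEE Transactions on Information Theory, 2019.

## A Appendix

### A.1 Proofs to Theorem 1 and Corollary 2

**Lemma 1** The level $\ell_B(v)$ is nondecreasing along $\prec$ and nonincreasing in $B$. Fewer than $B$ predecessors of $v$ share its level. For each $k<\ell_B(v)$, at least $B$ predecessors have level exactly $k$. Finally, $\ell_{jB}(v)\ge\lfloor\ell_B(v)/j\rfloor$ for integers $j\ge1$.

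*Proof.* The first two sentences follow from the definition. For the third, take a minimal $w\preceq v$ of level greater than $k$. At least $B$ of its predecessors have level at least $k$, and none has a greater level.

If $\ell_B(v)\ge jk$, then $v$ has $B$ predecessors on each of the levels $j(k-1),\dots,jk-1$. By induction on $k$ they all have $\ell_{jB}\ge k-1$, which gives the last claim. ∎

**Step 1: every trajectory of length at least $K$ satisfies (1).** Fix the coins. This determines who serves what, since those choices never use gradient values. The gradient errors are martingale differences in any total order extending $\prec$. Hence the mean of any fixed $N$ of them has second moment at most $\sigma^2/N$.

A ticket trajectory is minibatch SGD, so
$$Ef(x_{i+1})\le Ef(x_i)-\frac{E\|\nabla f(x_i)\|^2}{2L}+\frac{\sigma^2}{2LB}.$$
Summing gives (1).

For a root trajectory, consider one completed root on it with $I\ge1$ paid steps. Let $\bar x_0$ be the root's end point and $\bar x_{i+1}=\bar x_i-\nabla f(\bar x_i)/L$. This map is $2$-Lipschitz. Let $e_i$ be the largest root-mean-square distance between $\bar x_i$ and a point $z_v(a,j)$ reached after $i$ paid steps. Minkowski's inequality gives $e_{i+1}\le2e_i+\sigma/(L\sqrt m)$. Since $i\le3r$, we get $e_i\le\sigma/(L\sqrt B)$.

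Let $z$ be the new end point. Smoothness and $\|\nabla f(\bar x_I)\|\le2\|\nabla f(\bar x_{I-1})\|$ give
$$f(z)\le f(\bar x_I)+\frac{\|\nabla f(\bar x_{I-1})\|^2}{4L}+\frac{9L}2\|z-\bar x_I\|^2.$$
Each exact step lowers $f$ by at least $\|\nabla f(\bar x_i)\|^2/(2L)$. Therefore
$$\sum_{i<I}E\|\nabla f(\bar x_i)\|^2\le4L\,E[f(\bar x_0)-f(z)]+18\sigma^2/B.$$
The $i$-th listed point has expected squared gradient at most $2E\|\nabla f(\bar x_i)\|^2+2\sigma^2/B$. Summing over the roots and dividing by the length gives (1).

**Step 2: the case $H_S\ge6r\lceil K/r\rceil$.** Fix an epoch $e$. Its publishers are pairwise incomparable, so it has at most $n\le2^{r^2}$ roots. The probability that one of them has $2r$ or more coins equal to $1$ is at most $2^{r^2}2^{3r}2^{-2r^2}$.

We claim that, with high probability, for every $j\le3r$ and every $v$ of stage at least $3re+j$, some root of epoch $e$ has reached rank $j$ at $v$. This holds for $j=0$.

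To pass from $j$ to $j+1$, it suffices to consider the at most $n$ minimal elements $v$ of stage at least $3re+j+1$. Such a $v$ has $S$ predecessors of stage $3re+j$. Except with probability $e^{-S/8}$, at least $S/4$ of them ran the root mechanism.

Suppose no root has reached rank $j+1$ at $v$. Then each of these predecessors served some $(a,j)$, and each pair was served fewer than $m$ times. So more than $S/(4m)=4^r$ roots have reached rank $j$ at $v$, and all have $c(a,j)=0$.

The set of roots that have reached rank $j$ at $v$ is determined by the fair coins and the coins $c(\cdot,j')$ with $j'<j$. This follows by induction along $\prec$, because serving rank $j'$ depends only on which roots have reached ranks $j'$ and $j'+1$. The event above therefore has probability at most $(1-2^{-r})^{4^r}\le e^{-2^r}$.

For $r\ge10$, the total failure probability of the epoch is at most
$$2^{3r-r^2}+6r\,2^{r^2}e^{-2^r}<0.01.$$
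The least length of a root never decreases from one epoch to the next. After a successful epoch, every later element can form a trajectory that exceeds this least length by at least $r$. By Markov's inequality, at least half of the first $2\lceil K/r\rceil$ epochs succeed with probability at least $0.98$. Then $o$ has a trajectory of length at least $K$.

**Step 3: the case $H_S<6r\lceil K/r\rceil$.** Here $H_S=O(K)$. Let $\lambda$ be the least integer with $(\lambda-1)!\ge(S/B)^2$. Then $\lambda=O(r/\log r)=O(\rho_n)$. Call $v$ *bad* if it is lucky and some current ticket at $v$ has score at least $\lambda$.

Fix $v$ and reveal the coins of its predecessors in an order extending $\prec$. Fewer than $S$ predecessors share its stage, and each issues a ticket with probability at most $1/B$. A later server chooses its ticket independently of its own luck. So the probability that at least $\lambda-1$ of the next $B$ servers of a given ticket are lucky is at most
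$$\binom B{\lambda-1}B^{-(\lambda-1)}\le\frac1{(\lambda-1)!}.$$
A current ticket is never full. Hence $\Pr(v\text{ is bad})\le S/(B^2(\lambda-1)!)\le1/S$.

Now walk backwards from $o$ for $H_B$ steps. At each $v$, consider a fixed set of $B$ predecessors of level $\ell_B(v)-1$.

- If one of them has a lower stage, move there without inspecting any coin. This happens at most $H_S$ times.
- Otherwise move to a lucky one if possible, and to any one if not.

Each step of the second kind inspects fresh coins, and finds a lucky computation with probability at least $1-e^{-1/2}>0.39$. For large $C$, the path therefore contains at least $(H_B-H_S)/4$ lucky computations with probability at least $0.95$.

The element $v^*$ at which the walk enters a stage depends only on coins of later stages. Badness in this stage depends only on coins of this and earlier stages. At most $S$ elements $v\preceq v^*$ lie in the stage, so it contributes at most one bad computation in expectation. With probability at least $0.95$, the path has at most $20(H_S+1)$ bad computations.

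Suppose $w\prec v$, that $w$ is lucky, and that they have the same stage and the same value of $\operatorname{len}$. The highest current score, taken as $0$ if there is no current ticket, is then larger at $v$ than at $w$. Thus each pair of stage and length accounts for at most $\lambda$ lucky computations on the path that are not bad. Both quantities are monotone along $\prec$, so with probability at least $0.9$,
$$\tfrac14(H_B-H_S)\le\lambda\big(\operatorname{len}(o)+H_S+1\big)+20(H_S+1).$$
Since $H_B\ge C\rho_nK$, this forces $\operatorname{len}(o)\ge K$. Theorem 1 follows from Step 1.

For Corollary 2, take $K=80K_\varepsilon$ and use $H_{380B_\varepsilon}\ge\lfloor H_{B_\varepsilon}/380\rfloor$. The right side of (1) is at most $0.2\varepsilon^2$, so the success probability is at least $0.9\cdot0.8>2/3$. ∎

### A.2 The hard instances

Fix a finite set $M$ of *marks*, a nonempty set $M_i\subseteq M$ for each worker $i$, and a large integer $D$. The variable $y=(y_1,\dots,y_Q)$ consists of $Q$ blocks. Put
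$$\nu_k=\sqrt{1+\|y_k\|^2},\qquad p_k=y_k/\nu_k.$$
Each block is the orthogonal sum of a *signal space* and *noise coordinates* $e_{\mu,j}$, for $\mu\in M$ and $1\le j\le D$. It has a *gate* $\gamma_k(p_k)$ and a *drive* $a_k(p_{k-1},p_k)$. We also write $\gamma_k(y)$ for the gate.

**Vector blocks.** These occur only in Theorem 4, where $|M|$ is polylogarithmic in $n$. The signal space has an orthonormal basis consisting of $u_0$ and $u_\mu$, $\mu\in M$. *Lane* $\mu$ is spanned by $u_\mu$ and the $e_{\mu,j}$, and $p^\mu$ denotes the projection of $p$ onto it.

Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a smooth compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$. Put $\delta=2^{-r}$, $\eta=10\delta$, $\phi_\mu(p)=\phi(\|p^\mu\|/\delta)$, and
$$A(p,q)=\langle q,u_0\rangle+\eta^2\sum_{\mu}\phi_\mu(p)\,\chi\big(\langle q,u_\mu\rangle/\eta\big).$$
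The gate is $A(p_k,p_k)$. The drive is $A(p_{k-1},p_k)$ if block $k-1$ is a vector block, and $\langle p_k,u_0\rangle$ otherwise.

The second term of $A$ and its gradient are $o(1)$ as $n\to\infty$. Its Hessian is $O(1)$, because different summands use different lanes.

**Matrix blocks.** The signal space is $Z_k\otimes Z_k$ for a Euclidean space $Z_k$. Let $P_+$ be the projection of the block onto the cone of positive semidefinite matrices in this space. Set
$$\gamma_k=\|P_+p_k\|^2,\qquad a_k=\langle p_k,z\otimes z\rangle,$$
so that $\nabla\gamma_k=2P_+p_k$. There are three choices of $z\in Z_k$:

- *Constant:* $z=1\in\mathbb R$.
- *Square*, used after a matrix block: $z=p_{k-1}$.
- *Code*, used after a vector block: $z=\bigotimes_{\mu}\big(\cos(\delta^3\phi_\mu(p_{k-1})),\ \sin(\delta^3\phi_\mu(p_{k-1}))\big)$.

The first two derivatives of the code map are $O(|M|\delta)=o(1)$.

**The function.** With $\psi(t)=(t-\frac12)_+^2$ and $\gamma_0=1$, let
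$$F(y)=-\sum_{k=1}^Q\psi(\gamma_{k-1})\,(10^4+a_k).$$
Each term involves two adjacent blocks. Hence $|F|\le CQ$, $\|\nabla F\|\le C\sqrt Q$, and $\nabla F$ is $C$-Lipschitz. Moreover,
$$\nabla_{y_k}F=-\frac{G-\langle G,p_k\rangle p_k}{\nu_k},\qquad G=\alpha\nabla_{p_k}a_k+\beta\nabla\gamma_k+\omega\nabla_{p_k}a_{k+1}.\tag{4}$$
Here $\alpha=\psi(\gamma_{k-1})\le1$, $\beta=\psi'(\gamma_k)(10^4+a_{k+1})$ and $\omega=\psi(\gamma_k)$, with $\beta=\omega=0$ for $k=Q$. Always $\|G\|\le C$.

**Lemma 2** For a universal $\kappa\in(0,1)$, we have $\|\nabla F(y)+\kappa y\|>\kappa$ whenever $\gamma_Q(y)<0.99$.

*Proof.* Take the first $k$ with $\gamma_k<0.99$, and drop the index $k$. Then $\alpha\ge0.24$ and $\omega\le\beta/9998$.

For a vector block, let $G'=(\alpha+\beta)u_0$. For a matrix block, let $G'=\alpha z\otimes z+2\beta P_+p$. In the latter case both summands are positive semidefinite, $\|z\|^2\ge0.99$, and $\beta>0$ implies $\|P_+p\|^2>\frac12$. Hence $\|G'\|\ge\max\{0.99\alpha,\beta\}$, while $\|G-G'\|\le2\omega$. In both cases,
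$$\|G'\|\ge0.2,\qquad\|G-G'\|\le\|G'\|/4000.$$

Suppose that block $k$ of $\nabla F+\kappa y$ has norm at most $\kappa$. Its inner product with $p$ is $\kappa(\nu-1/\nu)-\langle G,p\rangle/\nu^3$. This gives $\nu=O(\kappa^{-1/4})$ and $\langle G,p\rangle\ge-O(\kappa^{1/4})$. By (4) we also have
$$\|G-\langle G,p\rangle p\|\le\kappa\nu(1+\nu)=O(\kappa^{1/2}).$$
Together these imply $\langle G,p\rangle\ge\|G\|-O(\kappa^{1/2})$. For small $\kappa$, the vector $p$ is then within $10^{-3}$ of $G'/\|G'\|$. This gives $\gamma_k>0.99$, a contradiction. ∎

**The noise.** Put $s=\kappa\sigma/(\sqrt2\varepsilon)$. A computation $v$ of worker $i$ draws a uniform sign and a uniform index $j\le D$. In each block $k$ it forms the unit vector
$$\zeta_{v,k}=\pm|M_i|^{-1/2}\sum_{\mu\in M_i}e_{\mu,j}.$$

Fix outcomes in which all computations have distinct indices. A *$\theta$-run* assigns to every element $v$, including $o$, a point $y_v$ and an integer $t_v\in[1,Q]$ with two properties:

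1. $\gamma_{t_v-1}(y_v)\ge\frac12$, and $\gamma_k(y_v)\le\frac12$ for $t_v\le k<Q$.
2. $y_v$ is within distance $\theta$ of the span of the *responses*
$$g_{w,k}=\nabla_{y_k}F(y_w)+\frac{s\,\zeta_{w,k}}{1+t_w-k},\qquad w\prec v,\quad k\le t_w.$$

A *downset* is a set of computations that contains all predecessors of its members. For a downset $X$, let $V_k(X)$ be the span of its responses in block $k$. For a matrix block, let $z_w$ be the value of $z$ at $y_w$, and let $W_k(X)$ be the span of the $z_w$ with $w\in X$ and $\gamma_{k-1}(y_w)>\frac12$. Write $\cos(V,V')$ for the largest inner product between vectors of norm at most one in $V$ and $V'$.

**Lemma 3** Every $0$-run has the following properties.

(a) $t_v\le1+\max_{w\prec v}t_w$, where $\max\emptyset=0$. If no $w\preceq v$ has $\gamma_k(y_w)\ge\frac12$, then $t_v\le k$.

(b) $V_k(X)$ is also spanned by the *reduced responses*
$$\tilde g_{w,k}=-\frac{G}{\nu_k}+\frac{s\,\zeta_{w,k}}{1+t_w-k},$$
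where $G$ and $\nu_k$ are evaluated at $y_w$, and the $\omega$ term of $G$ is omitted in matrix blocks. The responses are linearly independent.

(c) If block $k$ is a matrix block and no $w\in X\cap X'$ has $t_w\ge k$, then
$$\cos\big(V_k(X),V_k(X')\big)\le\cos\big(W_k(X),W_k(X')\big)^2.$$
For a square block, $W_k(X)\subseteq V_{k-1}(X)$.

(d) Let block $k$ be a matrix block, and let $v$ be minimal with $\gamma_k(y_v)\ge\frac12$. Then the Gram matrix of the vectors $z_w\otimes z_w$, over $w\prec v$ with $t_w=k$, has operator norm at least $s^2/2$.

*Proof.* (a) The point $y_v$ vanishes in every block where no predecessor has a response, and the gate of such a block is $0$. Both claims follow by induction along $\prec$.

(b) We prove the spanning claim by induction along $\prec$, together with the following inclusion for matrix blocks:
$$V_k(X)\subseteq\big(W_k(X)\otimes W_k(X)\big)\oplus\operatorname{span}\{\zeta_{w,k}:w\in X,\ t_w\ge k\}.\tag{5}$$
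Let $X$ be the set of predecessors of a new computation. The multiple of $p_k$ in (4) already lies in $V_k(X)$.

In a matrix block, the $\omega$ term vanishes unless block $k+1$ is a square. In that case it is $\omega(Y+Y^\top)p_k$, where $Y$ is the signal part of $p_{k+1}$. By (5), $Y\in V_k(X)\otimes V_k(X)$, so this term also lies in $V_k(X)$. This proves the spanning claim. The remaining terms preserve (5), because $P_+$ maps $W\otimes W$ into itself for every subspace $W$.

The gradient part of a reduced response vanishes on each noise coordinate where $y_w$ vanishes. In a total order extending $\prec$, each reduced response is therefore the first to use its own noise coordinates. This gives independence.

(c) The noise parts in (5) are orthogonal for $X$ and $X'$, and cosines multiply under tensor products. For a square block, $z_w$ is a multiple of block $k-1$ of $y_w$.

(d) By (a), all predecessors have $t_w\le k$. Their reduced responses in block $k$ are $-(\alpha/\nu_k)z_w\otimes z_w+s\zeta_{w,k}$, with $0\le\alpha/\nu_k\le1$. Write $p_k$ at $v$ as a combination of these. Since $\|p_k\|\le1$, the coefficient vector has norm at most $1/s$. The signal part has squared norm at least $\frac12$, which proves the claim. ∎

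**Lemma 4** There is a universal $c_0>0$ with the following property. Suppose $Q\le c_0L\Delta/\varepsilon^2$ and that, for every $D$, every $0$-run has $\gamma_Q(y_o)<0.99$. Then the execution is too short. If $|M|=1$, the hard instances have common noise.

*Proof. The instance.* Let $\mathcal H$ be the space of the variable $y$, viewed as a coordinate subspace of $\mathbb R^d$. Let $O$ be a Haar orthogonal matrix and $U$ its restriction to $\mathcal H$. Fix a smooth $\pi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R=CQ$ with $C$ large, put
$$f_U(x)=\pi(\|x\|/R)\,F(U^\top x)+\tfrac\kappa2\|x\|^2.$$
This function has a universal smoothness constant $L_0$ and initial gap $O(Q)$. Its gradient has norm greater than $\kappa$ when $\|x\|\ge R$. By Lemma 2, the same holds when $\gamma_Q(U^\top x)<0.99$.

At $x$, let $t=1+\max\{k<Q:\gamma_k(U^\top x)>\frac12\}$. The oracle returns
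$$\nabla f_U(x)+\pi(\|x\|/R)\,U\sum_{k\le t}\frac{s\,\zeta_{v,k}}{1+t-k}.$$
It is unbiased and has variance at most $2s^2$. Now take
$$f(x)=\frac{\varepsilon^2L_0}{\kappa^2L}\,f_U\Big(\frac{\kappa Lx}{\varepsilon L_0}\Big),$$
and scale the oracle accordingly. Gradients are multiplied by $\varepsilon/\kappa$, and Assumptions 1–3 hold for small $c_0$.

We work with $f_U$. Queries of norm above $2R$ reveal nothing and such outputs fail, so we may assume that all points have norm at most $2R$. Choose $D$ so that the indices are distinct with probability at least $0.95$.

*Small errors are harmless.* We claim that for some $\theta>0$, every $\theta$-run with $\|y_v\|\le2R$ has $\gamma_Q(y_o)<0.99$. If not, take counterexamples with $\theta\to0$. Pass to a subsequence on which the noise outcomes and all $t_v$ are constant and all $y_v$ converge. Property 1 and the inequality $\gamma_Q(y_o)\ge0.99$ hold in the limit.

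We show by induction along $\prec$ that the limit is a $0$-run. If it is one on the predecessors of $v$, then their limiting responses are independent by Lemma 3(b). The projections onto the spans therefore converge, and $y_v$ lies in the limiting span. This contradicts the hypothesis.

*Every algorithm produces a $\theta$-run.* Fix $v$ and simulate its predecessors in order, followed by $v$. The simulation uses $O$ only through the products $O^\top x_w$ and $Og_{w,k}$. Each vector being multiplied is determined by earlier products and by independent randomness.

After any number of products, $O$ is known on a subspace $\mathcal E$. Conditionally, it is a uniformly random isometry from $\mathcal E^\perp$ to $(O\mathcal E)^\perp$. This follows by induction from Haar invariance; the same conditioning is used in [15].

Each query thus adds to $\mathcal E$ at most one new unit vector, which is uniform in $\mathcal E^\perp$. These vectors are orthonormal, and their projections onto $\mathcal H$ tend to $0$ in probability as $d\to\infty$. The space $\mathcal E$ is spanned by them and by the responses, which lie in $\mathcal H$.

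Write $O^\top x_v=g+h$, with $g$ in the span of the responses and $h$ in the span of the new vectors. The projection of $h$ onto $\mathcal H^\perp$ has norm at most $2R$, and its projection onto $\mathcal H$ has norm $o(1)\|h\|$. Hence $\|U^\top x_v-g\|\to0$ in probability.

For large $d$, a union bound over $v$ gives a $\theta$-run with distinct indices with probability at least $0.9$. On this event the algorithm fails. Averaging over $U$ gives a fixed instance. ∎

### A.3 Proofs to Theorem 3

Use one mark and $Q=\lfloor c_0L\Delta/\varepsilon^2\rfloor$ constant matrix blocks. Put $B'=\lceil s^2/2\rceil$.

By Lemma 3(d), a minimal element with $\gamma_k\ge\frac12$ has at least $B'$ predecessors with $\gamma_{k-1}\ge\frac12$. By induction, $\gamma_k(y_v)\ge\frac12$ implies $\ell_{B'}(v)\ge k$.

With $j=\lceil4/\kappa^2\rceil$ we have $B_\varepsilon\le jB'$. By Lemma 1, $\gamma_Q(y_o)\ge\frac12$ would imply $H_{B_\varepsilon}\ge\lfloor Q/j\rfloor>cK_\varepsilon$. Lemma 4 completes the proof. ∎

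### A.4 Proofs to Theorem 4

Use the cluster of Section 7, with marks $M=\{0,\dots,T\}\times\{1,\dots,\Gamma\}$. A worker at height $h$ carries one mark $(h',j)$ for each $h'\ge h$. Here $j$ is the position among its siblings of the team at height $h'$ on the worker's path to the top. The top team has position $1$.

Two different teams of the same height have ancestors, possibly themselves, that are distinct siblings. So some mark is carried by every worker in the first team's subtree and by no worker in the second team's subtree.

A *period* consists of $r$ vector blocks, one code block and $7r$ square blocks. Its length is $P=8r+1$. Let
$$I=\lfloor c_0L\Delta/(\varepsilon^2P)\rfloor-1,$$
and concatenate $I+1$ periods. Run the cluster for $I$ *phases* of $T$ seconds each. By (2) and (3),
$$H_{B_\varepsilon}\ge cIT\ge c\rho_nK_\varepsilon.$$

We show that in a $0$-run, no computation in the first $i$ phases has $\gamma_{iP}\ge\frac12$. For $i=I$, this leaves the last period of $y_o$ equal to zero, and Lemma 4 applies.

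Suppose the claim first fails in phase $i$, at a minimal computation $v$. Restrict attention to the predecessors of $v$. They all have $t_w\le iP$, and those in earlier phases have no response in period $i$. Within a phase, information reaches a team only from its own subtree. In Step 1 we number the vector blocks of period $i$ as $1,\dots,r$.

**Step 1: a subtree cannot remove its marks.** Fix a subtree all of whose workers carry $\mu$, and consider its computations in phase $i$. Call one *clean at $k$* if $\gamma_k>\frac12$ and $\|p_k^\mu\|<2\delta$. Let $\mathcal C_k$ consist of the computations that are clean at $k$ or follow one that is. Let $\mathcal C_0$ contain all of them. We prove that $\mathcal C_r$ is empty.

On block $k$, define
$$\Lambda(y)=\langle y,u_\mu\rangle-\eta\langle y,u_0\rangle.$$
Every reduced response has $|\Lambda(\tilde g)|\le C\delta$, since its $u_0$ coordinate is $O(1)$ and its $u_\mu$ coordinate is $O(\delta)$.

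Let $w$ be minimal in $\mathcal C_k$. At each predecessor of $w$, either $\beta=\omega=0$, or $\phi_\mu(p_k)=1$ with zero derivative. This has two consequences.

First, the gradient part of that predecessor's reduced response has no component on the coordinates $e_{\mu,j}$.

Second, a predecessor outside $\mathcal C_{k-1}$ has $\Lambda(\tilde g)=0$. We prove this by induction along $\prec$. Its own predecessors are also outside $\mathcal C_{k-1}$, so $\Lambda(p_k)=0$. Hence $|\langle p_k,u_\mu\rangle|\le\eta$, which is the range where $\chi'=1$. If $\alpha>0$, then $\phi_\mu(p_{k-1})=1$, because the computation is not clean at $k-1$. Thus the $(u_0,u_\mu)$ coordinates of $G$ are $(\alpha+\beta)(1,\eta)$, as claimed.

Now write $p_k$ at $w$ as a combination of reduced responses, with coefficient vector $\mathbf c$. Each response has its own noise coordinate in lane $\mu$, of magnitude at least $s/(P\sqrt{|M|})$. Since $w$ is clean,
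$$\|\mathbf c\|\le2\delta P\sqrt{|M|}/s.$$
Also $\langle p_k,u_0\rangle\ge0.4$, so $|\Lambda(p_k)|\ge2\delta$. If $N$ predecessors of $w$ belong to $\mathcal C_{k-1}$, Cauchy–Schwarz gives $2\delta\le C\delta\sqrt N\|\mathbf c\|$. Therefore
$$N\ge\frac{cs^2}{\delta^2P^2|M|}\ge2bT\cdot2^r.$$
The last inequality holds for large $n$, because $s^2\ge cb$ and $2^r$ exceeds every fixed power of $\log n$.

Let $h_k$ be the least height of a computation in $\mathcal C_k$. It is attained at a minimal element $w$. The subtree of $w$ performs at most $2bT\,\Gamma^{h_k-h_{k-1}}$ computations in this phase at heights $h_{k-1}$ or more. Hence
$$h_k-h_{k-1}\ge r/\log_2\Gamma.$$
If $\mathcal C_r$ were nonempty, we would get $h_r\ge r^2/\log_2\Gamma\ge\log_\Gamma n>T$. So $\phi_\mu(p_r)=1$ whenever a computation of this subtree has $\gamma_r>\frac12$.

If instead no worker of a subtree carries $\mu$, then lane $\mu$ stays zero in all vector blocks of the period. This follows by induction, since $\phi_\mu$ vanishes near a zero lane. In such a subtree $\phi_\mu(p_r)=0$.

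**Step 2: different subtrees become nearly orthogonal.** Take two teams of the same height. Let $X$ and $X'$ consist of the computations of their respective subtrees in phase $i$, together with those of earlier phases. These are downsets.

By Step 1, in the code block one tensor factor equals $(\cos\delta^3,\sin\delta^3)$ throughout $W(X)$ and equals $(1,0)$ throughout $W(X')$. The cosine between these spaces is at most $\cos\delta^3\le\exp(-\delta^6/2)$.

Apply Lemma 3(c) along the rest of the period. In its last block, for $w\in X$ and $w'\in X'$,
$$|\langle z_w\otimes z_w,\ z_{w'}\otimes z_{w'}\rangle|\le(\cos\delta^3)^{2^{7r+1}}\le e^{-2^r}\le1/n.$$

**Step 3: their gradients cannot be pooled.** Consider the Gram matrix in Lemma 3(d) for $v$ and block $iP$. Restrict it to computations of one height. Each row has at most $bT$ entries from its own team, each at most $1$. It has at most $nT$ other entries, each at most $1/n$. So this submatrix has norm at most $2bT$.

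The norm of a Gram matrix is subadditive over a partition of its vectors. The whole matrix therefore has norm at most
$$2bT(T+1)\le8B_\varepsilon T^2/\Gamma=o(B_\varepsilon).$$
Lemma 3(d) requires at least $s^2/2\ge\kappa^2B_\varepsilon/8$, a contradiction for large $n$. ∎

### A.5 Proofs to Theorem 5

Use one mark, and one constant block followed by square blocks. In this proof let
$$J=\Gamma=\lfloor\tfrac13\log_2\log_2n\rfloor,\qquad b=\lceil B_\varepsilon/\Gamma\rceil,$$
so that $s^2\ge c\Gamma b$. A team is now a set of $b$ incomparable computations.

Let $\mathcal X_0$ be one team. To form $\mathcal X_j$, take a complete $\Gamma$-ary tree of teams of height $2^j$, in which each team precedes its parent. Before each leaf, place two consecutive copies of $\mathcal X_{j-1}$, using different copies for different leaves.

By induction, a copy of $\mathcal X_j$ raises the level by at least $j2^j$. Its number $N_j$ of teams satisfies $N_j\le4\Gamma^{2^j}N_{j-1}$, so $\log N_j=O(2^j\log\Gamma)$. In particular $bN_J\le n$.

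All computations in a copy have the same predecessors outside it. Suppose those predecessors have $t\le k_0$. We find $P_j$ such that $t\le k_0+P_j$ throughout the copy. Lemma 3(a) gives $P_0=1$, and also $t\le k_0+N_j$ in general.

Take the predecessor sets $X$ and $X'$ of two different teams at the same height of the top tree. They share no response in block $k_0+1$. A combination of reduced responses in this block, with coefficient vector $\mathbf c$, has signal norm at most $C\sqrt{bN_j}\|\mathbf c\|$ and noise norm at least $s\|\mathbf c\|/N_j$. The noise parts of $X$ and $X'$ are orthogonal, so
$$\cos\big(V_{k_0+1}(X),V_{k_0+1}(X')\big)^2\le1-c/N_j^3.$$
By Lemma 3(c), the cosine is at most $1/N_j$ in every block from $k_0+C\log N_j$ onwards.

Let $k_1=k_0+\lceil\max\{2P_{j-1},C\log N_j\}\rceil$. Within the copy, only computations of the top tree can have responses in a block $k>k_1$. Let $h_k$ be the least height at which one does.

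Each height contributes at most $2b$ to the Gram norm in Lemma 3(d). Parts (a) and (d) of that lemma then give
$$h_{k+1}-h_k\ge s^2/(4b)\ge c\Gamma.$$
Hence we may take
$$P_j=\max\{2P_{j-1},\ C2^j\log\Gamma\}+2+C2^j/\Gamma.$$
Dividing by $2^j$ and iterating gives $P_J=O\big(2^J(\log\Gamma+J/\Gamma)\big)=O(2^J\log J)$.

Let $Q=\lfloor c_0L\Delta/\varepsilon^2\rfloor$. Run $I=\lfloor(Q-1)/P_J\rfloor\ge1$ copies of $\mathcal X_J$ in succession on the same workers. There is no response in block $Q$, so Lemma 4 applies. The depth is at least $IJ2^J\ge cK_\varepsilon J/\log J$. ∎

### A.6 Proofs to Corollary 6

For worker-dependent noise, Appendix A.4 gives the lower bound. Corollary 2 and (3) give the upper bound, since $T=O(\rho_nK_\varepsilon)$. For common noise, Theorem 3 and (3) give the lower bound. It remains to give an algorithm for common noise.

All leaves start a round at the same point. A team below the top that holds a point $z$ spends $50$ seconds computing gradients there. It then sends $z-\bar g/L$ to its parent, where $\bar g$ is their mean. The parent takes the average of the $\Gamma$ received vectors as its own point. The top team broadcasts its point to start the next round. Each round makes $T$ steps in $51T$ seconds.

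Given the starting point, the points held at one height are independent and identically distributed. Put $\tau=\sigma^2/(50L^2B_\varepsilon)$. Their conditional variance satisfies $V_0=0$ and $V_{h+1}\le4V_h/\Gamma+\tau$, so $V_h\le2\tau$.

Let $z_h$ denote a point held at height $h$, and let $\bar z$ be the mean of $\Gamma$ sibling points. Their parent holds $\bar z-(\nabla f(\bar z)+e)/L$, where $E\|e\|^2\le3L^2\tau$. Smoothness also gives $Ef(\bar z)\le Ef(z_h)+L\tau$. Therefore
$$E\|\nabla f(\bar z)\|^2\le2L\,E[f(z_h)-f(z_{h+1})]+5L^2\tau.$$
Run $20K_\varepsilon$ steps and output one such $\bar z$ from a uniformly random step. Its expected squared gradient is at most $0.2\varepsilon^2$, so it is $\varepsilon$-stationary with probability at least $0.8$. The total time is $O(K_\varepsilon)$. ∎
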